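\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumptions}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\textbf{Recovering the fraction of responders from paired event times\\[1mm] under unknown symmetric noise}}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
\vspace{0.5cm}
\noindent\textbf{Abstract:}
In personalized oncology, a treatment is often counted as a success if the progression-free survival ratio exceeds a threshold. The resulting success rate mixes the treatment effect with the variation between two lines of therapy, so it differs from the fraction of patients whose progression was delayed. We give conditions under which this fraction can be recovered. Let the log ratio be the sum of an unknown common shift, a nonnegative patient-specific effect, and independent symmetric noise of unknown law whose characteristic function is nonzero on a dense set. If fewer than half of the patients respond, the law of the ratio determines the shift and the entire effect distribution through explicit formulas. The constant one half is sharp.

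In this model, we construct a lower confidence limit for the responder fraction that is valid for every sample size under unknown random right-censoring. Under the conditions above and sufficient follow-up, it is consistent.

Finally, suppose that responders gain at least a known factor $\delta>1$, that their fraction has a known bound below one half, that the log ratio has exponential tails, that the noise is no smoother than in a Weibull frailty model with shape $b$, and that the probability of observing an event is bounded away from zero. Then a valid two-sided interval has length at most $n^{-\gamma^*+o(1)}$ with probability tending to one, where $\gamma^*=\pi^{-1}\arcsin\{(\delta^b-1)/(\delta^b+1)\}$. This exponent is minimax optimal.

\vspace{0.5cm}
\hrule
\vspace{0.5cm}

\section{Introduction}

Many trials of molecularly guided cancer therapy have no control arm. Following \citet{vonhoff}, they compare each patient's progression-free survival (PFS) $T_2$ under the experimental treatment with the time to progression $T_1$ under the preceding therapy, and they report how often $T_2/T_1$ exceeds a threshold such as $1.3$. \citet{munko} demonstrated that the usual analyses of this rate are unreliable when $T_2$ is censored. Building on \citet{dobler}, they developed asymptotically valid replacements.

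The rate itself is a proxy. It is reported because one would like to know for how many patients the treatment worked, and by how much. A ratio above $1.3$ can occur by chance, however, and a real gain can be hidden if later lines of therapy tend to be shorter. Separating these contributions seems to require either a known noise distribution or further observations without the experimental treatment.

We show that neither is needed in the following model. The log ratio is the sum of a common shift, an individual effect that is never negative, and independent symmetric noise. The shift and both distributions are unspecified. This contains the Weibull frailty model used for PFS ratios \citep{texier}. Suppose that fewer than half of the patients have a positive effect and that the characteristic function of the noise is nonzero on a dense set. Then the law of the ratio identifies the distribution of the individual effects. For instance, if the common shift is zero and $\Theta(t)$ denotes the phase of $\E (T_2/T_1)^{it}$, the fraction $p$ of responders is
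\begin{equation}\label{eq:intro}
 p=1-\exp\Big(-\frac2\pi\int_0^\infty\frac{\Theta(t)}{t}\dd t\Big).
\end{equation}

We then turn to censored samples. We obtain confidence limits for $p$ with guaranteed coverage, without estimating the noise law. We also determine the exponent of the minimax rate when the noise is no smoother than in the Weibull frailty model, under a minimal effect size and conditions on the tails and the follow-up. The exponent depends only on the hazard ratio that corresponds to a minimal response. It is strictly smaller than an exponent that can be attained when the noise law and the shift are known.

Section~\ref{sec:model} describes the model and earlier work. Section~\ref{sec:inference} contains the identification result (Theorem~\ref{thm:ident}), the confidence limits (Theorems~\ref{thm:cover} and~\ref{thm:cons}), and the upper and lower bounds on the rate (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Section~\ref{sec:discussion} discusses consequences and limitations. The proofs are collected in the appendix.

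\section{Model and Motivation}\label{sec:model}

Let $(T_{1i},T_{2i},C_{2i})$, $i=1,\dots,n$, be independent copies of $(T_1,T_2,C_2)$. The event times take values in $(0,\infty)$, and the censoring time $C_2\in(0,\infty]$ is independent of $(T_1,T_2)$. As in \citet{munko}, we observe $T_{1i}$, $Y_{2i}=\min\{T_{2i},C_{2i}\}$ and $\Delta_i=1\{T_{2i}\le C_{2i}\}$. We write $D=\log(T_2/T_1)$ and denote its distribution function by $F$. Characteristic functions of variables and measures are denoted by $\phi$.

\begin{assumptions}\label{ass:model}
We have $D=c+B+\eps$, where $c\in\R$ is a constant, $B\ge0$ and $\eps$ are independent, and $\eps$ has the same law as $-\eps$.
\end{assumptions}

The factor $\kappa=e^c$ describes the change from one line of therapy to the next that is shared by all patients. The factor $\Gamma=e^B\geq 1$ is the additional, patient-specific prolongation. We call a patient with $\Gamma>1$ a \emph{responder}. Our targets are the law $\mu$ of $B$ and the responder fraction
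\[
p=p(\mu):=\mu((0,\infty)).
\]
The main example is the shared frailty model
\begin{equation}\label{eq:frailty}
 T_1=U E_1,\qquad T_2=\kappa\,\Gamma\, U E_2,
\end{equation}
with positive i.i.d.\ errors $E_1,E_2$ that are independent of $(U,\Gamma)$. Here $\eps=\log(E_2/E_1)$. The error law is arbitrary, and the response $\Gamma$ may depend on the frailty $U$ in any way. If the errors are Weibull distributed with shape $b$, we call \eqref{eq:frailty} a \emph{Weibull frailty model}. Then $\eps$ is logistic with $\phi_\eps(t)=(\pi t/b)/\sinh(\pi t/b)$. The model of \citet{texier} is the special case $\Gamma\equiv1$.

\paragraph{Ratio probabilities.}
The binomial method of \citet{vonhoff} and the relative treatment effect of \citet{munko} concern $P(T_2/T_1>\delta)$, up to truncation and the handling of ties. This probability need not order populations according to $p$. With exponential errors in \eqref{eq:frailty}, it equals $\E\{\kappa\Gamma/(\kappa\Gamma+\delta)\}$. For $\delta=1.3$, its value is $0.43$ if $\kappa=1$ and nobody responds. It is $0.36$ if $\kappa=1/2$ and the treatment triples the PFS of one third of the patients.

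\paragraph{Distributions of individual effects.}
The two marginal laws from a randomized trial generally give only bounds on the fraction who benefit \citep{fanpark}. Such bounds have been refined with covariates \citep{ji} and for nonnegative effects \citep{cote}. Point identification by deconvolution is available if the effect is independent of the untreated outcome \citep{heckman}, which excludes a response that depends on the frailty. It is also available in panels with additional periods that reveal the error law \citep{arellano}. For a known noise law, \citet{gugushvili} study the estimation of an atom in a deconvolution problem.

\paragraph{Mixtures with unknown symmetric noise.}
The closest results are those of \citet{bordes} and \citet{hunter}. They identify mixtures of two shifted copies of an unknown symmetric law when the weights differ from $1/2$; \citet{hunter} also treat three components. Two components correspond to all responders having the same effect. \citet{delaigle} use the fact that symmetric noise preserves the phase of a characteristic function. They assume that the target is the unique law of least variance with its phase. \citet{florens} consider a one-sided variable from a flexible parametric family. We allow an arbitrary law among the responders and prove that the phase determines it. The underlying analytic fact is the classical minimum-phase principle of signal processing \citep{bode}. The logarithmic representation that we use for laws with an atom of mass above $1/2$ is also known; see \citet{lindner}. We are not aware of an earlier use of these facts to identify a responder fraction, or of an earlier minimax exponent for this problem.

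\section{Statistical Inference}\label{sec:inference}

\subsection{Identification}

\begin{assumptions}\label{ass:ident}
We have $p<1/2$, and $\{t:\phi_\eps(t)\ne0\}$ is dense in $\R$.
\end{assumptions}

The second condition holds whenever $\eps$ has an exponential moment, because $\phi_\eps$ is then analytic. Integrals over $(0,\infty)$ in the next theorem are understood as limits of integrals over $(1/N,N)$.

\begin{theorem}\label{thm:ident}
Under Assumptions~\ref{ass:model} and~\ref{ass:ident}, there is exactly one continuous function $\Theta:\R\to\R$ with $\Theta(0)=0$ such that $e^{-i\Theta(t)}\phi_D(t)$ is real for all $t$. Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] We have $c=\lim_{t\to\infty}\Theta(t)/t$ and, for all $s>0$,
\[
1-p=\exp\Big(-\frac2\pi\int_0^\infty\frac{\Theta(t)-ct}{t}\dd t\Big),\qquad
\E\,\Gamma^{-s}=\exp\Big(-\frac2\pi\int_0^\infty\frac{s^2}{s^2+t^2}\,\frac{\Theta(t)-ct}{t}\dd t\Big).
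\]
\item[(b)] Let $D$ have the same law as $c'+B'+\eps'$ for another triple as in Assumption~\ref{ass:model}. If $P(B'>0)<1/2$, or if $c'\ge c$, then $c'=c$ and $B'$ has law $\mu$.
\end{enumerate}
\end{theorem}

If $\kappa$ is known, part (b) also rules out every competing explanation in which a majority responds. For $\kappa=1$, part (a) gives \eqref{eq:intro}. For comparison, Fourier inversion shows that the untruncated relative treatment effect $\theta=P(T_2>T_1)+\frac12P(T_2=T_1)$ satisfies $2\theta-1=\frac2\pi\int_0^\infty t^{-1}\Im\phi_D(t)\dd t$. The noise damps the imaginary part of $\phi_D$, but it leaves the phase unchanged.

\begin{ex}\label{ex:sharp}
The constant $1/2$ is sharp. Let $B$ be uniform on $\{0,2y\}$, $y>0$. Then $\eps'=\eps+B-y$ is symmetric and $D=c+y+\eps'$. The same law of $D$ thus arises with $p=1/2$, with $p=0$ and shift $c+y$, and with $p=1$ and shift $c$.

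The other parts of the model cannot simply be omitted either. If $B$ could be negative, any symmetric $B$ could be absorbed into $\eps$. For independence, let $\eps$ be uniform on $\{-1,1\}$. Adding $2$ with probability $p$, independently of $\eps$, gives the same law as adding $4$ on a subset of $\{\eps=-1\}$ of probability $p/2$. \hfill\qed
\end{ex}

\begin{remark}\label{rem:ext}
Two extensions of the identification result are proved in Section~\ref{app:ident}.
\begin{enumerate}
\item[(i)] A shape constraint can replace $p<1/2$. Suppose that $\phi_\eps$ is nonzero on a dense set. Then $(c,\mu)$ is unique among the representations in which $p<1$ and $B$ has a nonincreasing density on $(0,\infty)$.
\item[(ii)] Consider the models \eqref{eq:frailty} in which $\phi_{\log E_1}$ decays at least exponentially, as it does for Weibull, gamma and log-normal errors. Within this class, the law of the censored data determines $F$ even if the follow-up is bounded.
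\end{enumerate}
\end{remark}

\subsection{Confidence limits}

Let $\widehat S$ be the Kaplan--Meier estimator of the survival function $S$ of $T_2$, and let $R(t)=\sum_i1\{Y_{2i}\ge t\}$. Define
\[
w_i=\Delta_i\,\widehat S(Y_{2i}-)/R(Y_{2i}),\quad i=1,\dots,n,\qquad w_0=1-\sum_{i=1}^nw_i,\qquad V=\sum_{i=0}^nw_i^2 .
\]
Following \citet{stute}, we estimate $F$ by $\widehat F(x)=\sum_{i=1}^nw_i1\{\log(Y_{2i}/T_{1i})\le x\}$. The weights are computed on the time scale of $T_2$, where censoring is independent. Hence, the objection of \citet{munko} to a Kaplan--Meier analysis of the ratios does not apply. For $\alpha\in(0,1)$, put
\[
\widehat m=\lfloor V^{-1/2}\rfloor,\qquad
\widehat\eta=w_0+\frac1{\widehat m^2}+\frac1{\widehat m}\sqrt{\frac12\log\frac{2\widehat m^3(\widehat m+1)}{\alpha}} .
\]
We will show that $\widehat F\pm\widehat\eta$ is a confidence band for $F$.

Consider a candidate $(c',\mu')$, where $\mu'$ is any probability law on $[0,\infty)$. Draw $B'\sim\mu'$ independently of $D$ and set $Z=D-c'-B'$. For the true candidate, $Z=(B-B')+\eps$ is symmetric. \citet{hunter} use this criterion for finite mixtures. We measure its violation by
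\[
A(F;c',\mu')=\sup_{x\in\R}\Big|\int\big\{F(c'+y+x)+F((c'+y-x)-)-1\big\}\,\mu'(\mathrm dy)\Big| ,
\]
which equals $\sup_x|P(Z<-x)-P(Z>x)|$. The confidence set and the lower confidence limit are
\[
\mathcal C_n=\{(c',\mu'):A(\widehat F;c',\mu')\le2\widehat\eta\},\qquad
L_n=\inf\{p(\mu'):(c',\mu')\in\mathcal C_n\},
\]
with $\inf\emptyset=1$. For an upper limit, we exclude arbitrarily small positive effects. Given $\delta>1$ and $\bar p\in(0,1/2)$, let
\[
\mathcal M=\{\mu':\mu'((0,\log\delta))=0,\ p(\mu')\le\bar p\}.
\]
Thus, the threshold $\delta$ now applies to the true prolongation $\Gamma$ of a responder. Let $I_n$ be the smallest closed interval containing $\{p(\mu'):(c',\mu')\in\mathcal C_n,\ \mu'\in\mathcal M\}$.

For fixed $c'$, the objective and all constraints are linear in $\mu'$, and the noise law does not appear. For a known noise law, confidence bands have been inverted in a similar way by \citet{brennan} and \citet{ignatiadis}.

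\begin{theorem}\label{thm:cover}
Under Assumption~\ref{ass:model}, for every $n$ and every censoring distribution,
$P((c,\mu)\in\mathcal C_n)\ge1-\alpha$. In particular, $P(L_n\le p)\ge1-\alpha$. If $\mu\in\mathcal M$, then also $P(p\in I_n)\ge1-\alpha$.
\end{theorem}

The coverage of $L_n$ needs neither Assumption~\ref{ass:ident} nor a condition on the follow-up. For its consistency, we use both.

\begin{assumptions}\label{ass:follow}
We have $P(C_2\ge T_2\mid T_2)>0$ almost surely.
\end{assumptions}

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{ass:model}--\ref{ass:follow}, we have $L_n\xrightarrow{P}p$ as $n\to\infty$. Furthermore, let $\bar p\in[p,1/2)$, and let $\mathcal N$ be a neighbourhood of $(c,\mu)$, where laws carry the weak topology. With probability tending to one, the set $\{(c',\mu')\in\mathcal C_n:p(\mu')\le\bar p\}$ contains $(c,\mu)$ and is contained in $\mathcal N$.
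\end{theorem}

\subsection{The optimal rate}

Fix $\delta>1$, $\bar p\in(0,1/2)$, $b>0$ and $K>1$.

\begin{assumptions}\label{ass:rate}
In addition to Assumption~\ref{ass:model}, we have
\begin{enumerate}
\item[(1)] $\mu\in\mathcal M$,
\item[(2)] $|\phi_\eps(t)|\ge K^{-1}e^{-\pi|t|/b}$ for all $t$, and $\E\exp\{(B+|\eps|)/K\}\le K$,
\item[(3)] $P(C_2\ge T_2\mid T_2)\ge1/K$ almost surely.
\end{enumerate}
\end{assumptions}

The first part of (2) says that the noise is no smoother than in a Weibull frailty model with shape $b$. If $T_2$ is unbounded, (3) means that a positive fraction of the patients is followed until progression. The constants $b$ and $K$ are not used to compute $I_n$. Put
\[
H=\delta^b,\qquad\gamma^*=\frac1\pi\arcsin\frac{H-1}{H+1}\in\Big(0,\frac12\Big).
\]
In the Weibull frailty model, a minimal response divides the patient's hazard by $H$.

\begin{theorem}\label{thm:upper}
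Let $0<\gamma<\gamma^*$. Under Assumption~\ref{ass:rate}(1)--(2), for every $n$ and every censoring distribution,
\[
P\big(p\in I_n\text{ and }|I_n|\le M\widehat\eta^{\,2\gamma}\big)\ge1-\alpha,
\]
where $|I_n|$ is the length of $I_n$ and $M$ depends only on $(\delta,\bar p,b,K,\gamma)$. Moreover,
\[
P\big(p\in I_n\text{ and }|I_n|\le n^{-\gamma}\big)\to1
\]
as $n\to\infty$, uniformly over all models that satisfy Assumption~\ref{ass:rate}(1)--(3).
\end{theorem}

If $|\phi_\eps(t)|$ is bounded below by a multiple of a negative power of $1+|t|$, then $b$ may be taken arbitrarily large. Under the remaining conditions, the same interval then attains every exponent below $1/2$.

The next theorem shows that $\gamma^*$ cannot be increased, even without censoring and with known $\kappa$.

\begin{theorem}\label{thm:lower}
Given $\delta$, $\bar p$ and $b$, there are $K_0<\infty$ and $\mu\in\mathcal M$ with the following property. Let $P_0$ be any Weibull frailty model with shape $b$, $\kappa=1$ and effect law $\mu$, with any frailty and censoring distributions. There are models $P_n$ with $\kappa=1$, the same censoring distribution and effect laws $\mu_n$ such that
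\begin{enumerate}
\item[(a)] $P_0$ and all $P_n$ satisfy Assumption~\ref{ass:rate}(1)--(2) for every $K\ge K_0$,
\item[(b)] $p(\mu_n)-p(\mu)\ge r_n:=n^{-\gamma^*}(\log n)^{-3}$ for all large $n$,
\item[(c)] the total variation distance between the laws of $n$ observations under $P_0$ and $P_n$ tends to zero.
\end{enumerate}
Consequently, every interval with coverage at least $1-\alpha$ under these models has length at least $r_n$ with $P_0$-probability at least $1-2\alpha-o(1)$. Every estimator of $p$ has error at least $r_n/2$ with probability at least $1/2-o(1)$ under $P_0$ or under $P_n$. For a suitable frailty distribution depending on $n$, both models can be chosen of the form \eqref{eq:frailty}.
\end{theorem}

\begin{remark}\label{rem:known}
Suppose that the errors are known to be Weibull with shape $b$ and that $\kappa$ is known. Under Assumption~\ref{ass:rate}, every exponent below $\pi^{-1}\arccos(H^{-1/2})$ is then attainable; see the end of Section~\ref{app:upper}. This value exceeds $\gamma^*=\pi^{-1}\arccos\{2\sqrt H/(1+H)\}$. Leaving the noise law unspecified therefore costs a power of $n$. Table~\ref{tab:exp} gives numerical values.
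\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
Minimal hazard ratio $H$ & 1.3 & 2 & 3 & 5 & 10\\
\hline
Optimal exponent $\gamma^*$, unknown noise & 0.042 & 0.108 & 0.167 & 0.232 & 0.305\\
Exponent of Remark~\ref{rem:known}, known noise and $\kappa$ & 0.160 & 0.250 & 0.304 & 0.352 & 0.398\\
\hline
\end{tabular}
\caption{Rate exponents for the responder fraction.}
\label{tab:exp}
\end{table}

\section{Discussion}\label{sec:discussion}

Under Assumptions~\ref{ass:model}--\ref{ass:follow}, one pair of event times per patient suffices to learn how many patients respond and by how much. The common change between lines of therapy and the noise law need not be known. The attainable precision depends strongly on the size of a minimal response relative to the noise. For exponential errors and the customary threshold $1.3$, the optimal exponent is about $0.04$, so the worst-case length of any valid two-sided interval decreases very slowly with $n$. The exponent is much larger for pronounced responses or little variation within patients. The lower limit $L_n$ can be reported without choosing a minimal response.

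There are several limitations. If $\kappa$ is unknown, a benefit shared by all patients is absorbed into it and is not counted in $p$. Harm to individual patients is excluded by the model, and enrolment that depends on $T_1$ can destroy the symmetry of the noise. When the follow-up is too short, the confidence limits remain valid but need not converge, and we have not determined the optimal rate without Assumption~\ref{ass:rate}(3). Finally, the radius $\widehat\eta$ is conservative, and we have not studied the procedure by simulation. The coverage argument works with any valid band for $F$; without censoring, one may use the radius $\{\log(2/\alpha)/(2n)\}^{1/2}$ of \citet{massart}.

\appendix
\section{Proofs}

For a finite signed measure $\xi$ on $\R$, let $\|\xi\|$ be its total variation norm, $\check\xi$ its image under $y\mapsto-y$, and $\phi_\xi(z)=\int e^{izy}\xi(\mathrm dy)$. The unit mass at zero is denoted by $\mathsf I$. All assertions about $\mathcal C_n$, $L_n$ and $I_n$ are shown to hold on measurable events of the stated probability.

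\subsection{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\begin{lem}\label{lem:log}
Let $\mu$ be a law on $[0,\infty)$ with $p=p(\mu)<1/2$. There is a finite signed measure $\nu$ on $(0,\infty)$ with
\[
\nu(\R)=-\log(1-p),\qquad \|\nu\|\le\log\frac{1-p}{1-2p},\qquad
\phi_\mu(z)=\exp\int(e^{izy}-1)\,\nu(\mathrm dy)\quad(\Im z\ge0).
\]
Moreover, $|\phi_\mu(z)|\ge1-2p$ for $\Im z\geq0$. For real $t$, we have $\phi_\mu(t)=|\phi_\mu(t)|e^{i\vartheta(t)}$ with
\[
\vartheta(t)=\int\sin(ty)\,\nu(\mathrm dy)\in(-\pi/2,\pi/2).
\]
If $\mu((0,h))=0$, then $\nu$ is concentrated on $[h,\infty)$. If $\mu$ has a finite first moment, so does $|\nu|$.
\end{lem}

\begin{proof}
Write $\mu=(1-p)(\mathsf I+\sigma)$, where $\sigma$ is a measure on $(0,\infty)$ of mass $r=p/(1-p)<1$. The series $\nu=\sum_{j\ge1}(-1)^{j+1}\sigma^{*j}/j$ converges in total variation, with $\|\nu\|\le-\log(1-r)$. For $\Im z\ge0$, we have $|\phi_\sigma(z)|\le r$, so $\phi_\nu(z)$ is the principal logarithm of $1+\phi_\sigma(z)$, a number with real part at least $1-r$. This gives the displayed formulas and the bound on $|\phi_\mu|$. The claim on the support is immediate, and $\int y\dd|\nu|\le\sum_{j\geq1} r^{j-1}\int y\dd\sigma$.
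\end{proof}

\begin{lem}\label{lem:unique}
Let Assumptions~\ref{ass:model} and~\ref{ass:ident} hold, and let $A(F;c',\mu')=0$. If $p(\mu')<1/2$ or $c'\ge c$, then $(c',\mu')=(c,\mu)$.
\end{lem}

\begin{proof}
The variable $Z$ is symmetric and $\phi_\eps$ is real. Hence, $e^{i(c-c')t}\phi_\mu(t)\overline{\phi_{\mu'}(t)}$ is real on a dense set and, by continuity, on all of $\R$. Suppose that $c'\ge c$. By Lemma~\ref{lem:log}, the function
\[
z\mapsto e^{i(c'-c)z}\phi_{\mu'}(z)/\phi_\mu(z)
\]
is bounded and continuous on the closed upper half-plane, holomorphic inside, and real on $\R$. By Schwarz reflection and Liouville's theorem, it is constant, and its value at zero is $1$. Thus, $c'+B'$ and $c+B$ have the same law. Since $B'\ge0$ and $P(B=0)>0$, we get $c'=c$ and $\mu'=\mu$. If $c'<c$ and $p(\mu')<1/2$, the same argument with the roles interchanged gives a contradiction.
\end{proof}

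We now prove the theorem. By Lemma~\ref{lem:log}, $\Theta(t)=ct+\vartheta(t)$ has the required properties. Two such functions differ by a continuous function that vanishes at zero and takes values in $\pi\mathbb Z$ on the dense set $\{\phi_D\ne0\}$. Hence, they coincide. Since $\vartheta$ is bounded, $\Theta(t)/t\to c$. For $y,s>0$,
\[
\frac2\pi\int_{1/N}^N\frac{\sin(ty)}{t}\dd t\to1,\qquad
\frac2\pi\int_{1/N}^N\frac{s^2}{s^2+t^2}\,\frac{\sin(ty)}{t}\dd t\to1-e^{-sy}\qquad(N\to\infty).
\]
Both integrals are bounded uniformly in $y$ and $N$; for the second one, apply the second mean value theorem. Integration with respect to $\nu$, dominated convergence and Lemma~\ref{lem:log} give (a). In the situation of (b), let $\mu'$ be the law of $B'$. Then $A(F;c',\mu')=0$, and Lemma~\ref{lem:unique} applies. \hfill\qed

\begin{proof}[Proof of Remark~\ref{rem:ext}]
(i) The proof of Lemma~\ref{lem:unique} only uses that $\mu$ has an atom at zero and that $|\phi_\mu|$ is bounded away from zero on the closed upper half-plane. Write the density of $\mu$ on $(0,\infty)$ as $y\mapsto\xi((y,\infty))$ for a measure $\xi$. Then
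\[
-iz\,\phi_\mu(z)=-iz(1-p)+\int(1-e^{izy})\,\xi(\mathrm dy).
\]
For $\Im z\geq0$, the real part is positive unless $z$ is real and $e^{izy}=1$ for $\xi$-almost all $y$. In that case, the expression equals $-iz(1-p)$. As $\phi_\mu(0)=1$, the function $\phi_\mu$ has no zeros in the closed half-plane. It tends to $1-p>0$ at infinity by the Riemann--Lebesgue lemma, which gives the required bound.

(ii) Choose $\tau>0$ with $P(Y_2\ge\tau)>0$. The observed law determines $P(C_2\ge t)$ for $t\le\tau$ and, by inverse weighting, the law of $(T_1,T_2)$ on $\{T_2\le\tau\}$. The distribution function $F_E$ of $\log E_2$ has a bounded holomorphic extension to a strip around $\R$. Therefore,
$x\mapsto P(T_1\le s,\log T_2\le x)=\E[1\{T_1\le s\}F_E(x-\log(\kappa\Gamma U))]$
is real analytic for every $s$. It is determined by its values for $x<\log\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

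If $w_0>0$, we add an auxiliary patient with index $0$. Given the sample, the pair $(T_{10},T_{20})$ is drawn from the law of $(T_1,T_2)$ conditioned on $T_2>\max_iY_{2i}$. The inequality of \citet{hoeffding} then carries over to the random Kaplan--Meier weights.

\begin{lem}\label{lem:hoeff}
Let $W_i$ be the indicator that $(T_{1i},T_{2i})$ lies in a fixed Borel set, and let $q=\E W_1$. For all $\lambda\in\R$,
\[
\E\exp\Big\{\lambda\Big(\sum_{i=0}^nw_iW_i-q\Big)-\frac{\lambda^2V}8\Big\}\le1 .
\]
\end{lem}

\begin{proof}
Condition on all censoring times. Let $s_1<\dots<s_J$ be their distinct finite values, and put $s_0=0$ and $s_{J+1}=\infty$. We generate the weights by redistribution to the right \citep{efron}. Just after $s_j$, there are $n_j$ patients at risk, who share the mass $a_j$ equally. Initially, $n_0=n$ and $a_0=1$. Those with an event in $(s_j,s_{j+1}]$ keep their weight. The other $n_j'$ patients carry the mass $a_{j+1}=n_j'a_j/n_j$, which is divided equally among those of them who are not censored at $s_{j+1}$. If $n_j'>0$ and all of them are censored, the auxiliary patient receives this mass and is at risk from then on, without censoring. In every case, $n_{j+1}\le n_j'$, and $n_{j+1}=0$ only if $n_j'=0$.

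Define
\[
\psi_j(x)=\log\E\big(e^{xW_1}\mid T_{21}>s_j\big)-x^2/8 .
\]
A Bernoulli variance is at most $1/4$, so $\psi_j$ is concave. Also, $\psi_j(0)=0$. Hence, $r\psi_j(x/r)$ is nondecreasing in $r>0$ for every $x\in\R$. Let
\[
Q_j=\exp\Big\{\sum_{i:\text{ event observed by }s_j}\Big(\lambda w_iW_i-\frac{\lambda^2w_i^2}8\Big)+n_j\psi_j\Big(\frac{\lambda a_j}{n_j}\Big)\Big\},
\]
where the last term is zero if $n_j=0$. Given the history up to $s_j$, the pairs of the patients at risk are i.i.d., with the law of $(T_1,T_2)$ conditioned on $T_2>s_j$. Let $Q'_{j+1}$ be $Q_{j+1}$ with $n_{j+1}$ replaced by $n_j'$. Since $a_{j+1}/n_j'=a_j/n_j$ whenever $n_j'>0$, the tower property shows that $Q_j$ is the conditional expectation of $Q'_{j+1}$. The monotonicity above gives $Q_{j+1}\le Q'_{j+1}$. Therefore,
\[
\E Q_{J+1}\le Q_0=\exp\{n\psi_0(\lambda/n)\}\le e^{\lambda q},
\]
where the last step uses concavity and $\psi_0'(0)=q$. This is the assertion.
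\end{proof}

Let $\widetilde F(x)=\widehat F(x)+w_01\{\log(T_{20}/T_{10})\le x\}$. Fix an integer $m\ge1$ and put $u_m=m^{-1}\{\frac12\log(2m^3(m+1)/\alpha)\}^{1/2}$. Let $x_j$ be the $j/m^2$-quantile of $F$, $1\le j<m^2$. On $\{\widehat m=m\}$, we have $V\le m^{-2}$. Apply Lemma~\ref{lem:hoeff} with $\lambda=\pm4m^2u_m$ and Markov's inequality. Each of the events
\[
\{\widetilde F(x_j-)>F(x_j-)+u_m,\ \widehat m=m\},\qquad\{\widetilde F(x_j)<F(x_j)-u_m,\ \widehat m=m\}
\]
then has probability at most $\exp(-2m^2u_m^2)=\alpha/\{2m^3(m+1)\}$. If $\widehat m=m$ and none of these events occurs, monotonicity gives $\|\widetilde F-F\|_\infty\le u_m+m^{-2}$. Hence, the event $\Omega_n=\{\|\widehat F-F\|_\infty\le\widehat\eta\}$ satisfies
\begin{equation}\label{eq:band}
P(\Omega_n^c,\ \widehat m\ge m_0)\le\sum_{m\ge m_0}\frac{\alpha}{m(m+1)}=\frac\alpha{m_0},\qquad m_0=1,2,\dots.
\end{equation}
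For every candidate, $|A(\widehat F;c',\mu')-A(F;c',\mu')|\le2\|\widehat F-F\|_\infty$. Since $A(F;c,\mu)=0$, we have on $\Omega_n$ that
\begin{equation}\label{eq:set}
(c,\mu)\in\mathcal C_n\subset\{(c',\mu'):A(F;c',\mu')\le4\widehat\eta\}.
\end{equation}
Taking $m_0=1$ in \eqref{eq:band} completes the proof. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:cons}}

\begin{lem}\label{lem:radius}
Under Assumption~\ref{ass:follow}, $\widehat\eta\xrightarrow{P}0$ and $P(\Omega_n)\to1$. Uniformly over all models that satisfy Assumption~\ref{ass:rate}(3), $P(\Omega_n,\ \widehat\eta\le n^{-1/2}\log^3n)\to1$.
\end{lem}

\begin{proof}
If $R(t)>0$, splitting the weights at $t$ gives
\begin{equation}\label{eq:V}
V\le\sup_{s\le t}\frac{\widehat S(s-)}{R(s)}+\widehat S(t)^2 .
\end{equation}
We use the linear bound of \citet[Section~3.2]{gill}: for $u\in(0,1)$, with probability at least $1-u$, we have $\widehat S(s)\le S(s)/u$ for all $s\le\max_iY_{2i}$.

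Under Assumption~\ref{ass:follow}, the interval $\{t:P(Y_2\ge t)>0\}$ contains $T_2$ almost surely. It therefore contains a point $t$ with $S(t)\le u^2$. As $R(t)\to\infty$, \eqref{eq:V} yields $V\le2u^2$ with probability at least $1-u-o(1)$. Hence, $V\xrightarrow{P}0$. The first claim follows from $w_0\le V^{1/2}$ and \eqref{eq:band}.

Under Assumption~\ref{ass:rate}(3), $P(Y_2\ge s)\ge S(s-)/K$ for all $s$. Choose $t$ with $S(t)\le n^{-1/2}\log n\le S(t-)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $R(s)\ge nS(s-)/(2K)$ for all $s\le t$, with probability tending to one uniformly. With $u=1/\log n$, \eqref{eq:V} gives $V\le(2K\log n+\log^4n)/n$. The second claim follows from the definition of $\widehat\eta$ and \eqref{eq:band}.
\end{proof}

\begin{lem}\label{lem:tight}
Let $A(F;c',\mu')\le\eta$, and put $X=B+\eps$ and $\beta=c-c'$. Then, for all $x>0$,
\[
(1-p(\mu'))\,P(|X|<|\beta|)\le\frac{1+\eta}2,\qquad
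P(|X+\beta|\le x)\,\mu'((2x,\infty))\le\eta+P(|X+\beta|>x).
\]
\end{lem}

\begin{proof}
We have $Z=X+\beta-B'$. On $\{B'=0,|X|<|\beta|\}$, the variable $Z$ has the sign of $\beta$, whereas $|P(Z<0)-P(Z>0)|\le\eta$. This gives the first bound. On $\{|X+\beta|\le x,B'>2x\}$, we have $Z<-x$, whereas $P(Z<-x)\le\eta+P(Z>x)\le\eta+P(X+\beta>x)$. This gives the second bound.
\end{proof}

Consider any deterministic sequence with $A(F;c_j,\mu_j)\to0$ and $p(\mu_j)\le\bar p<1/2$. By Lemma~\ref{lem:tight}, $(c_j)$ is bounded and $(\mu_j)$ is tight. Every limit point $(c',\mu')$ makes $Z$ symmetric, and $p(\mu')\le\bar p$ by the portmanteau theorem. Lemma~\ref{lem:unique} therefore gives $(c_j,\mu_j)\to(c,\mu)$. Another application of the portmanteau theorem gives $\liminf_jp(\mu_j)\ge p$.

It follows that, for each $u>0$ and each $\mathcal N$, there is an $\eta>0$ with the following property. All candidates with $A(F;c',\mu')\le\eta$ and $p(\mu')\le\bar p$ lie in $\mathcal N$ and satisfy $p(\mu')\ge p-u$. Candidates with $p(\mu')>\bar p$ satisfy the last inequality trivially. The theorem now follows from \eqref{eq:set} and Lemma~\ref{lem:radius}. \hfill\qed

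\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this and the next section, we multiply $D$, $c$, $B$, $\eps$ and all candidates by $b$. This does not change $A$ or $p$. We may thus assume that $b=1$ and that the smallest positive effect is $h=\log H$. The letter $M$ denotes positive constants that depend only on $(\delta,\bar p,b,K,\gamma)$ and may change from line to line.

Put $k=\cosh h$. For a finite signed measure $\rho$ on $[h,\infty)$, define the holomorphic function
\[
G_\rho(\zeta)=\int\frac{\sinh y}{\cosh y-\zeta}\,\rho(\mathrm dy),\qquad\zeta\in\mathbb C\setminus[k,\infty).
\]
For $\zeta=\cos v$, the integrand is a Poisson kernel in $v$, so
\begin{equation}\label{eq:mass}
\rho(\R)=\frac1\pi\int_0^\pi G_\rho(\cos v)\dd v .
\end{equation}
The standard integral $\int_0^\infty\sin(ty)/\sinh(\pi t)\dd t=\frac12\tanh(y/2)$ gives
\begin{equation}\label{eq:kernel}
2\int_0^\infty\frac{\sin(ty)\cos(tx)}{\sinh(\pi t)}\dd t
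=\frac12\Big(\tanh\frac{y+x}2+\tanh\frac{y-x}2\Big)=\frac{\sinh y}{\cosh y+\cosh x}.
\end{equation}
Finally, let
\[
\zeta(\omega)=\frac{k-1}2+\frac{k+1}2\cos\omega,\qquad\omega_1=2\pi\gamma^*\in(0,\pi).
\]
Since $\sin^2(\omega_1/2)=\tanh^2(h/2)=(k-1)/(k+1)$, we have $\zeta(\omega_1)=1$. Also, $\zeta(\pi)=-1$.

Apart from a term due to the shift, the data control $G_\rho$ on $(-\infty,-1]$, while \eqref{eq:mass} requires its values on $[-1,1]$. We pass from one set to the other by the three-lines theorem. \citet{psw} use that theorem to obtain minimax exponents in a deconvolution problem with known noise.

\begin{lem}\label{lem:stable}
Let Assumption~\ref{ass:rate}(1)--(2) hold, and let $0<\gamma<\gamma^*$ and $\eta>0$. If $\mu'\in\mathcal M$ and $A(F;c',\mu')\le\eta$, then $|p(\mu')-p|\le M\eta^{2\gamma}$.
\end{lem}

\begin{proof}
It suffices to consider small $\eta$. Put $\beta=c-c'$ and $\ell=\log(1/\eta)$.

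\emph{Step 1: characteristic functions.} The variable $X=B+\eps$ satisfies $P(|X|\ge x)\le Me^{-x/M}$. As $\bar p<1/2$, Lemma~\ref{lem:tight} gives first $|\beta|\le M$ and then $\mu'((y_0,\infty))\le4\eta$ for some $y_0\in[h,M\ell]$. Replace $B'$ by $\min\{B',y_0\}$. Its law remains in $\mathcal M$, the value $p(\mu')$ is unchanged, and now $A(F;c',\mu')\le9\eta$. Since $|Z|\le|X|+M\ell$, the distribution functions of $Z$ and $-Z$ have $L^1$-distance at most $M\eta\ell$. Integration by parts yields
\[
|\Im\phi_Z(t)|\le M\eta\ell\,t,\qquad t\ge0 .
\]

\emph{Step 2: phases.} Let $\nu,\nu'$ and $\vartheta,\vartheta'$ correspond to $\mu,\mu'$ as in Lemma~\ref{lem:log}, and let $\rho=\nu-\nu'$. Then $\rho$ is concentrated on $[h,\infty)$, $\|\rho\|\le M$, and $\int y\dd|\rho|<\infty$. We have $\phi_Z=\phi_\eps|\phi_\mu\phi_{\mu'}|e^{i\psi}$, where
\[
\psi(t)=\beta t+\vartheta(t)-\vartheta'(t)=\beta t+\int\sin(ty)\,\rho(\mathrm dy).
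\]
The lower bounds on $|\phi_\eps|$, $|\phi_\mu|$ and $|\phi_{\mu'}|$ give $|\sin\psi(t)|\le\eta_1te^{\pi t}$ with $\eta_1=M\eta\ell$. Let $t_0$ solve $\eta_1t_0e^{\pi t_0}=1/2$, so that $t_0\le M\ell$. On $[0,t_0]$, continuity and $\psi(0)=0$ imply $|\psi(t)|\le\pi/6$, and hence $|\psi(t)|\le2\eta_1te^{\pi t}$. Because $|\vartheta-\vartheta'|<\pi$, it follows that $|\beta|t_0\le7\pi/6$. For $t\ge t_0$, this gives $|\psi(t)|\le|\beta|t+\pi\le7t/t_0$. Altogether, $|\psi(t)|\le14\eta_1te^{\pi\min\{t,t_0\}}$ for all $t\geq0$. Since $t/\sinh(\pi t)\le M(1+t)e^{-\pi t}$,
\[
\int_0^\infty\frac{|\psi(t)|}{\sinh(\pi t)}\dd t\le M\eta\ell^3 .
\]
By \eqref{eq:kernel}, its derivative in $y$ at zero, and Fubini's theorem,
\begin{equation}\label{eq:small}
\Big|\frac\beta{1+\cosh x}+G_\rho(-\cosh x)\Big|
=\Big|2\int_0^\infty\frac{\psi(t)\cos(tx)}{\sinh(\pi t)}\dd t\Big|\le M\eta\ell^3,\qquad x\in\R .
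\end{equation}

\emph{Step 3: analytic continuation.} Choose $u_0\in(0,1)$ with $(\omega_1-2u_0)/\pi>2\gamma$ and $\omega_1+u_0<\pi$. On the strip $u_0\le\Re\omega\le\pi$, define
\[
\Xi(\omega)=\beta+(1-\zeta(\omega))\,G_\rho(\zeta(\omega)).
\]
The formula $\cos(u+iv)=\cos u\cosh v-i\sin u\sinh v$ shows that, on this strip, $\zeta(\omega)$ has distance at least $1/M$ from $[k,\infty)$. Also, $|G_\rho(\zeta)|\le\|\rho\|\{1+|\zeta|/\operatorname{dist}(\zeta,[k,\infty))\}$. Thus, $|\Xi(\omega)|\le Me^{2|\Im\omega|}$. On the line $\Re\omega=\pi$, we have $\zeta(\omega)\le-1$, so \eqref{eq:small} gives $|\Xi(\omega)|\le M\eta\ell^3e^{|\Im\omega|}$. Hadamard's three-lines theorem, applied to the bounded function $e^{\omega^2}\Xi(\omega)$, yields
\[
|e^{\omega^2}\Xi(\omega)|\le M(\eta\ell^3)^{(\Re\omega-u_0)/(\pi-u_0)} .
\]
By the choice of $u_0$, it follows that $|\Xi(\omega)|\le M\eta^{2\gamma}$ for $\omega_1-u_0\le\Re\omega\le\pi$ and $|\Im\omega|\le1$. In particular, $|\beta|=|\Xi(\omega_1)|\le M\eta^{2\gamma}$.

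Hence, $G_\rho(\zeta(\omega))=(\Xi(\omega)-\beta)/(1-\zeta(\omega))$ is bounded in modulus by $M\eta^{2\gamma}$ on $[\omega_1+u_0,\pi]$ and on the circle $|\omega-\omega_1|=u_0$, where the denominator does not vanish. The maximum principle extends the bound to the inside of the circle. Thus, $|G_\rho|\le M\eta^{2\gamma}$ on $[-1,1]$. By \eqref{eq:mass},
\[
|p(\mu')-p|\le|\log(1-p(\mu'))-\log(1-p)|=|\rho(\R)|\le M\eta^{2\gamma}. \qedhere
\]
\end{proof}

On $\Omega_n$, \eqref{eq:set} and Lemma~\ref{lem:stable} give $p\in I_n$ and $|I_n|\le M\widehat\eta^{\,2\gamma}$. This is the first assertion of the theorem. For the second one, use an exponent between $\gamma$ and $\gamma^*$ and apply Lemma~\ref{lem:radius}. \hfill\qed

\begin{proof}[Proof of Remark~\ref{rem:known}]
We may take $c=0$. Retain those $\mu'\in\mathcal M$ for which the implied survival function of $D$, namely $x\mapsto\int e^y/(e^y+e^x)\,\mu'(\mathrm dy)$, is uniformly within $\widehat\eta$ of $1-\widehat F$. On $\Omega_n$, the true $\mu$ is retained. For every retained $\mu'$, the function
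\[
z\mapsto(1-z)\int\frac{e^y}{e^y-z}\,(\mu-\mu')(\mathrm dy)
\]
is holomorphic off $[H,\infty)$, equals $p(\mu')-p$ at $z=1$, and has modulus at most $2\widehat\eta(1+|z|)$ for $z\le0$. Substitute $z=H(1+\cos\omega)/2$. The growth bounds of Step~3 hold, and $z=1$ corresponds to $\omega=2\arccos(H^{-1/2})$. The three-lines theorem gives $|p(\mu')-p|\le M\widehat\eta^{\,2\gamma}$ for every $\gamma<\pi^{-1}\arccos(H^{-1/2})$. Lemma~\ref{lem:radius} completes the argument.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We keep the scaling and notation of Section~\ref{app:upper}; the constants now depend only on $(\delta,\bar p,b)$. After absorbing the Weibull scale into the frailty, the log errors under $P_0$ have density $g(x)=\exp(x-e^x)$. The noise has density $f(x)=\{4\cosh^2(x/2)\}^{-1}$, and $\phi_\eps(t)=\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$. Note that
\begin{equation}\label{eq:shift}
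g(x+|y|)\le e^{|y|}g(x),\qquad f(x-y)\le e^{|y|}f(x),\qquad x,y\in\R.
\end{equation}
Let $\nu_0(\mathrm dy)=(1+\cosh y-k)^{-2}1\{y\ge h\}\dd y$, so that $\int e^y\dd\nu_0<\infty$. We construct a perturbation of the effect law whose odd part is almost invisible after convolution with $f$. Its even part will be cancelled by a change of the error law.

\begin{lem}\label{lem:perturb}
For every $\lambda\ge1$, there is a signed measure $\rho$ with $|\rho|\le\nu_0$ such that, with $\rho^{\mathrm o}=(\rho-\check\rho)/2$,
\[
\rho(\R)\ge M^{-1}\lambda^{-1/2}e^{-\lambda\omega_1},\qquad|\rho^{\mathrm o}*f|\le M\lambda e^{-\lambda\pi}f .
\]
\end{lem}

\begin{proof}
Using principal branches, define
\[
G(\zeta)=\frac{e^{-\lambda\pi}}{(1+\sqrt{k-\zeta})^4}\,\cosh\Big(\lambda\arccos\frac{k-1-2\zeta}{k+1}\Big).
\]
The two boundary values of $\arccos$ on $(1,\infty)$ differ only in sign, and $\cosh$ is even. Hence, $G$ is holomorphic on $\mathbb C\setminus[k,\infty)$. On the two sides of the slit, it has continuous boundary values that are complex conjugates of each other. The real part of $\arccos$ lies in $[0,\pi]$ and that of the square root is nonnegative, so $|G(\zeta)|\le(1+|k-\zeta|)^{-2}$. Cauchy's formula gives
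\[
G(\zeta)=\frac1\pi\int_k^\infty\frac{\Im G(s+i0)}{s-\zeta}\dd s .
\]
Substituting $s=\cosh y$ shows that $G=G_\rho$ for $\rho(\mathrm dy)=\pi^{-1}\Im G(\cosh y+i0)1\{y\ge h\}\dd y$. In particular, $|\rho|\le\nu_0$.

On $[-1,1]$, the function $G$ is positive. At $\zeta=1$, the arccosine equals $\pi-\omega_1$. At $\zeta=\cos v$, it is at least $\pi-\omega_1-Mv^2$. Therefore, $G(\cos v)\ge M^{-1}e^{-\lambda\omega_1}$ for $0\le v\le\lambda^{-1/2}$. The first inequality follows from \eqref{eq:mass}.

The distribution function of $f$ is $\{1+\tanh(x/2)\}/2$. By the second equality in \eqref{eq:kernel},
\[
(\rho^{\mathrm o}*f)(x)=-\frac12\,\frac{\mathrm d}{\mathrm dx}G(-\cosh x),\qquad\text{and}\qquad
G(-\cosh x)=\frac{e^{-\lambda\pi}\cos(\lambda v(x))}{(1+\sqrt{k+\cosh x})^4},
\]
where $\sinh(v(x)/2)=\sqrt{2/(k+1)}\,\sinh(x/2)$. Since $k>1$, we have $|v'(x)|\le1$. The derivative is thus bounded in modulus by $M\lambda e^{-\lambda\pi}e^{-2|x|}\le M\lambda e^{-\lambda\pi}f(x)$.
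\end{proof}

For a finite signed measure $\xi$, let $\mathcal E(\xi)=e^{-\xi(\R)}\sum_{j\ge0}\xi^{*j}/j!$. This measure has total mass one, and $\mathcal E(\xi+\xi')=\mathcal E(\xi)*\mathcal E(\xi')$. The norm $\|\xi\|_*=\int e^{|y|}\dd|\xi|$ is submultiplicative under convolution, so $\|\mathcal E(\xi)-\mathsf I\|_*\le e^{2\|\xi\|_*}-1$. With $\rho$ from Lemma~\ref{lem:perturb} and a small constant $a>0$ that does not depend on $\lambda$, put
\[
\mu=\mathcal E(a\nu_0),\qquad\mu_\lambda=\mathcal E(a\nu_0+a\rho),\qquad g_\lambda=g*\mathcal E(-a\check\rho/2).
\]

Since $\nu_0+\rho\ge0$, both $\mu$ and $\mu_\lambda$ are compound Poisson laws with jumps in $[h,\infty)$. For small $a$, they belong to $\mathcal M$, and the integral of $e^y$ is at most $M$ under both. Moreover,
\begin{equation}\label{eq:gap}
p(\mu_\lambda)-p(\mu)=e^{-a\nu_0(\R)}\big(1-e^{-a\rho(\R)}\big)\ge M^{-1}\lambda^{-1/2}e^{-\lambda\omega_1}.
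\end{equation}

The measure $\mathcal E(-a\check\rho/2)$ is concentrated on $(-\infty,0]$. For small $a$, \eqref{eq:shift} gives $|g_\lambda-g|\le g/2$, so $g_\lambda$ is a probability density. The difference of two independent variables with this density has the symmetric density
\[
f_\lambda=f*\mathcal E\big(-a(\rho+\check\rho)/2\big)\le\tfrac94f .
\]
Its characteristic function is $\phi_\eps(t)\exp\{a\int(1-\cos ty)\,\rho(\mathrm dy)\}\ge M^{-1}e^{-\pi|t|}$. Hence, both $(\mu,f)$ and $(\mu_\lambda,f_\lambda)$ satisfy Assumption~\ref{ass:rate}(1)--(2) for all $K\ge K_0$, where $K_0$ does not depend on $\lambda$.

The corresponding densities of $D$ are $f*\mu$ and $f_\lambda*\mu_\lambda=f*\mu*\mathcal E(a\rho^{\mathrm o})$. Since $\rho^{\mathrm o}(\R)=0$, we have $\mathcal E(a\rho^{\mathrm o})-\mathsf I=\rho^{\mathrm o}*\xi$, where $\xi=\sum_{j\ge1}a^j(\rho^{\mathrm o})^{*(j-1)}/j!$ and $\|\xi\|_*\le M$. Lemma~\ref{lem:perturb}, \eqref{eq:shift} and the positivity of $\mu$ yield
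\begin{equation}\label{eq:lr}
\Big|\frac{f_\lambda*\mu_\lambda}{f*\mu}-1\Big|\le M\lambda e^{-\lambda\pi}.
\end{equation}

For large $n$, choose $\lambda$ by $e^{-\lambda\pi}=n^{-1/2}(\log n)^{-2}$, and put $\mu_n=\mu_\lambda$. To define $P_n$, draw $B$ and $\eps$ independently from $\mu_\lambda$ and $f_\lambda$, and set $D=B+\eps$. Then draw $T_1$ from its conditional law given $D$ under $P_0$, set $T_2=T_1e^D$, and censor as under $P_0$. Statement (a) has been verified above. By \eqref{eq:gap},
\[
p(\mu_n)-p(\mu)\ge M^{-1}n^{-\gamma^*}(\log n)^{-1/2-4\gamma^*},
\]
which gives (b) because $\gamma^*<1/2$. By \eqref{eq:lr}, the $\chi^2$-divergence for one patient is at most $M/(n\log^2n)$. For $n$ patients, it is at most $\exp(M/\log^2n)-1\to0$, which gives (c).

An interval with coverage at least $1-\alpha$ under both models contains both $p(\mu)$ and $p(\mu_n)$ with $P_0$-probability at least $1-2\alpha-o(1)$. For an estimator, the events of being at distance less than $r_n/2$ from $p(\mu)$ and from $p(\mu_n)$ are disjoint. By (c), their probabilities under $P_0$ and $P_n$, respectively, sum to at most $1+o(1)$.

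For the last assertion, use \eqref{eq:frailty} in both models, with log error densities $g$ and $g_\lambda$. Let $\log U$ be uniform on $[-n^2,n^2]$ and independent of everything else. In either model, the total variation distance between the laws of $(\log T_1,D)$ and $(\log U,D)$ is at most $\E|\log E_1|/(2n^2)\le M/n^2$. Since $\log U$ is independent of $D$ and has the same law in both models, \eqref{eq:lr} again implies (c). \hfill\qed

\end{document}
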